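\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title[A Computational Barrier for Double Machine Learning]
{A Computational Barrier for Double Machine Learning of Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{footnotesize}
\textbf{Abstract.} The double machine learning (DML) estimator of Chernozhukov et al.\ (2017) is efficient for $s$-sparse nuisance functions when $s\ll N^{1/2}$. We determine how far this can be improved when the nuisance functions are logistic in an unknown subset of the covariates, their squares and their pairwise interactions. Efficient estimation is possible for $s\ll N^{2/3}$, and root-$N$ estimation is impossible beyond that point. Under the planted clique hypothesis, however, no polynomial-time estimator is root-$N$ consistent for $s\gg N^{1/2}$. DML with the Lasso attains the best polynomial-time rate, $N^{-1/2}+s/N$, up to subpolynomial factors. The gap is specific to the treatment effect: the Lasso estimates the nuisance functions themselves at the minimax rate, up to a logarithm.
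\end{footnotesize}

\section{Treatment Effects with Sparse Interactions}

We observe $N$ independent copies of $W=(Y,D,Z)$, with a binary outcome $Y$, a binary treatment $D$, and covariates $Z\in\mathbb R^p$. Write
\[
g_0(d,Z)=\E[Y\mid D=d,Z],\qquad m_0(Z)=\E[D\mid Z].
\]
The target $\theta_0$ is the mean of $g_0(1,Z)-g_0(0,Z)$, either over the population (ATE) or over the treated (ATTE). For $\eta=(g,m)$, put
\begin{align*}
\xi_1(W;\eta)&=g(1,Z)+\frac{D(Y-g(1,Z))}{m(Z)},\\
\xi_0(W;\eta)&=g(0,Z)+\frac{(1-D)(Y-g(0,Z))}{1-m(Z)}.
\end{align*}
The efficient scores of Robins and Rotnitzky (1995) and Hahn (1998) are
\begin{equation}\label{scores}
\psi=\xi_1-\xi_0-\theta\quad\text{(ATE)},\qquad
\psi=\frac{Y-\xi_0-\theta D}{\E[D]}\quad\text{(ATTE)}.
\end{equation}

Chernozhukov et al.\ (2017), henceforth CCDDHN, prove that cross-fitting these scores is efficient if the two nuisance errors vanish and their product is $o(N^{-1/2})$. Their Comment 2.1 argues from the sparse case that this is close to sharp. When both functions have $s$ nonzero coefficients, the requirement is $s\ll\sqrt N$. In their 401(k) application, the Lasso is given the covariates together with all squares and pairwise interactions.

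We examine the sharpness claim for that dictionary. Let $\phi(z)$ list the monomials $z_j$ and $z_jz_l$, $j\le l$. Let $V_S$ be the space of polynomials of degree at most two in $(z_j)_{j\in S}$, and let $\Lambda$ be the logistic function. We suppose that each of $m_0$, $g_0(0,\cdot)$ and $g_0(1,\cdot)$ has the form
\begin{equation}\label{model}
\Lambda(q),\qquad q\in V_S\ \text{ for some unknown $S$ with } |S|=k.
\end{equation}
The set $S$ may differ across the three functions. Thus a few covariates matter, and they may interact freely. The sparsity index is $s=(k+1)(k+2)/2$.

The table summarizes our results for $p=N$. Here $\ll$ means smaller by a power of $N$, and the starred entry assumes the planted clique hypothesis.

\begin{center}
\begin{tabular}{lll}
\hline
Sparsity & Unrestricted estimators & Polynomial-time estimators\\
\hline
$s\ll N^{1/2}$ & efficient & efficient (CCDDHN)\\
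$N^{1/2}\ll s\ll N^{2/3}$ & efficient & not root-$N$ consistent$^*$\\
$N^{2/3}\ll s\ll N$ & not root-$N$ consistent & not root-$N$ consistent\\
\hline
\end{tabular}
\end{center}

\noindent In this model, a nuisance error of $o(N^{-1/6})$ is enough for efficiency. The familiar threshold $N^{-1/4}$ marks the limit of what can be computed in polynomial time.

The closest earlier optimality results for DML are information-theoretic. Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) show that the product of errors is unavoidable when only the accuracy of the first-stage fits is known. Gu et al.\ (2026), Gu (2026) and Hu and Simchi-Levi (2026) find the worst case over all nuisance classes of given complexity in the partially linear model. With two correctly specified classes of stochastic error $\sqrt{s/N}$, that worst case is $N^{-1/2}+s/N$. Cai and Guo (2017) obtain the threshold $\sqrt N$ for sparse regression with an arbitrary support. None of these lower bounds covers \eqref{model}, where the rate $s/N$ can in fact be beaten. For smooth nuisance functions, Robins et al.\ (2008) and Newey and Robins (2018) pass the $N^{-1/4}$ threshold with explicit corrections. Our lower bound rules out any polynomial-time correction that would do so in \eqref{model}.

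The lower bound builds on work on the hardness of sparse principal components: Berthet and Rigollet (2013), Gao, Ma and Zhou (2017), Brennan, Bresler and Huleihel (2018), and Brennan and Bresler (2019). Xie and Huang (2026) study computational barriers for testing linear contrasts in sparse regression. We are not aware of an earlier model in which the nuisance functions can be estimated near-optimally in polynomial time but the treatment effect cannot.

\section{Algorithm and Upper Bound}

We keep the DML estimator and change its learners. For a sample $(Z_i,U_i)_{i=1}^n$ with a binary response, the \emph{Lasso fit} is any $\hat q=\alpha+\beta'\phi$ that minimizes, to within $1/n$,
\begin{equation}\label{lasso}
\frac1n\sum_{i=1}^n\Big\{\log(1+e^{q(Z_i)})-U_iq(Z_i)\Big\}+\lambda|\beta|_1,
\qquad \lambda=\frac{\log p}{\sqrt n}.
\end{equation}
This convex problem can be solved in polynomial time. To \emph{trim} a function is to truncate it to $[\varepsilon/2,1-\varepsilon/2]$, with $\varepsilon$ as in Assumption \ref{ass} below. The \emph{Lasso learner} returns $\Lambda(\hat q)$, trimmed. The second learner adds an exhaustive search.

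\begin{framed}
\noindent\textbf{Algorithm: The Search Learner}

\textbf{Step 1.} Divide the sample into parts $J_0,\dots,J_5$ of equal size $n$. Compute the Lasso fit $\hat q$ on $J_0$. Put $\bar f=\Lambda(\hat q)$ and $w=\max\{\Lambda'(\hat q),\varepsilon/2\}$.

\textbf{Step 2.} For each set $S$ of $k$ covariates, let the vector of functions $x_S$ be a basis of $H_S=\{wq:q\in V_S+\mathbb R\hat q\}$. Compute
\[
\hat b_{S,j}=\frac1n\sum_{i\in J_j}x_S(Z_i)(U_i-\bar f(Z_i)),\qquad
\hat\Sigma_{S,j}=\frac1n\sum_{i\in J_j}x_S(Z_i)x_S(Z_i)'.
\]
Let $\hat S$ maximize $\hat b_{S,1}'\hat\Sigma_{S,3}^{-1}\hat b_{S,2}$. The inverse of a singular matrix is read as zero.

\textbf{Step 3.} Return $\hat f$, the trimmed version of
$\bar f+x_{\hat S}'\hat\Sigma_{\hat S,4}^{-1}\hat b_{\hat S,5}$.
\end{framed}

With either learner, $\tilde\theta_0$ denotes the $K$-fold estimator of CCDDHN, for fixed $K\ge2$. It solves the score equation on each fold, using nuisance functions fitted outside the fold, and averages the $K$ solutions. As in Newey and Robins (2018), we fit $m_0$ on one half of the training observations. We fit $g_0(d,\cdot)$ on the units with $D=d$ in the other half. Let $\hat\sigma^2$ be the average squared cross-fitted score at $\tilde\theta_0$, and let $\sigma^2=\E\psi^2(W;\theta_0,\eta_0)$.

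Fix positive constants $\varepsilon\le1/4$, $c_1$ and $C_1$.

\begin{assumption}\label{ass}
The law $P$ belongs to the set $\mathcal P$ of laws with the following properties. (i) The functions $m_0$, $g_0(0,\cdot)$ and $g_0(1,\cdot)$ have the form \eqref{model} and lie in $[\varepsilon,1-\varepsilon]$ almost surely. (ii) For every $q=\beta'\phi$ and every $r\ge2$,
\[
\operatorname{Var}_P q(Z)\ge c_1|\beta|^2,\qquad
\|q(Z)-\E_Pq(Z)\|_{P,r}\le C_1r|\beta|.
\]
\end{assumption}

The covariate law is otherwise unknown. Condition (ii) holds for centered Gaussian covariates whose covariance has eigenvalues bounded away from zero and infinity. Up to constants, it is preserved under reweighting by a density that is bounded away from zero and infinity.

\begin{remark}[Why the search helps]
The Lasso may drop about $s$ coefficients of size $N^{-1/2}$. If it drops the same terms from both regressions, the result is a bias of order $s/N$. The search compares only $\binom pk$ models, and it can rank their approximation errors more accurately than it can estimate any one of them. After refitting, most of the error is centered noise. This noise is independent across the two regressions, so it contributes little to the bias.
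\end{remark}

\begin{theorem}\label{upper}
Suppose that $p\to\infty$ and $\delta:=k\log p/\sqrt N\to0$. For the ATE and the ATTE, uniformly in $P\in\mathcal P$, both learners have $L^2(P)$ error $O_P(\delta)$, and
\[
\tilde\theta_0-\theta_0=\frac1N\sum_{i=1}^N\psi(W_i;\theta_0,\eta_0)+
\begin{cases}
O_P(\delta^2)&\text{(Lasso learner)},\\
O_P(\delta^3+\delta^{3/2}N^{-1/4})&\text{(search learner)}.
\end{cases}
\]
If $\delta=o(N^{-1/4})$ for the Lasso learner, or $\delta=o(N^{-1/6})$ for the search learner, then
$\sigma^{-1}\sqrt N(\tilde\theta_0-\theta_0)\rightsquigarrow N(0,1)$ uniformly in $P\in\mathcal P$. The same holds with $\hat\sigma$ in place of $\sigma$.
\end{theorem}

The Lasso case is the result of CCDDHN, specialized to this model. The search case extends efficient inference from $s\ll N^{1/2}$ to $s\ll N^{2/3}$. By efficient we mean that the asymptotic variance is the bound $\sigma^2$ of Hahn (1998). All proofs are in the appendix.

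\section{Accounting for Running Time}

The search learner examines $\binom pk$ models. We now show that its gain cannot be obtained in polynomial time, and that no amount of computation extends its range.

In this section $p=N$ and $k=\lceil N^a\rceil$ for a rational $a\in(0,1/2)$. The lower bounds extend to any larger polynomial $p$ by appending independent Gaussian covariates. We take $c_1$ below, and $C_1$ above, suitable absolute constants.

Both lower bounds concern a very modest task. Call $P\in\mathcal P$ a \emph{null law} if $g_0(1,\cdot)=g_0(0,\cdot)$. Call it a \emph{pure experiment} if $Z$ is standard Gaussian and independent of $(Y,D)$. The ATE and ATTE agree in both cases. A test \emph{separates at distance $r$} if
\begin{itemize}
\item it rejects with probability at most $1/3$ under every null law, and
\item it rejects with probability at least $2/3$ under every pure experiment with $\theta_0\ge r$.
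\end{itemize}
An estimator whose error is below $r/2$ with probability $2/3$ throughout $\mathcal P$ gives such a test. So does an interval that has $90\%$ coverage throughout $\mathcal P$ and is shorter than $r$ with probability $0.8$ in pure experiments.

A polynomial-time procedure is a randomized algorithm that runs in time polynomial in $N$, with access to the binary digits of the data. We use the following standard conjecture; see Berthet and Rigollet (2013) for the evidence supporting it.

\begin{assumption}[Planted clique]\label{pc}
Consider a graph on $M$ vertices whose edges appear independently with probability $1/2$. Consider also the same graph with a clique added on a uniformly chosen set of $\lceil M^{1/2-b}\rceil$ vertices. For no $b\in(0,1/2)$ can a randomized polynomial-time algorithm distinguish the two with both error probabilities tending to zero.
\end{assumption}

\begin{theorem}\label{comp}
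Let Assumption \ref{pc} hold and let $\epsilon>0$. No polynomial-time test separates at distance $s/N^{1+\epsilon}$ for all large $N$. In particular, if $a>1/4$, no polynomial-time estimator of the ATE or ATTE is root-$N$ consistent uniformly over $\mathcal P$.
\end{theorem}

\begin{theorem}\label{stat}
The following hold for all large $N$, with no restriction on running time.

(a) No test separates at distance $k^{3/2}/(9N)$. In particular, if $a>1/3$, no estimator of the ATE or ATTE is root-$N$ consistent uniformly over $\mathcal P$.

(b) There is an absolute constant $c>0$ such that every estimator $\hat m$ has $\|\hat m-m_0\|_{P,2}\ge ck/\sqrt N$ with probability at least $1/2$ under some $P\in\mathcal P$.
\end{theorem}

An error of order $N^{-1/2}$ is unavoidable even in pure experiments. Theorems \ref{upper} and \ref{comp} therefore identify $N^{-1/2}+s/N$ as the best polynomial-time rate, up to subpolynomial factors, for every $a<1/2$. The bound covers forests, boosting, neural networks, targeting steps, higher-order corrections and repeated sample splitting, whenever these run in polynomial time. Part (b) of Theorem \ref{stat} shows that unlimited computation improves the Lasso's worst-case nuisance error by at most a logarithm.

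All three lower bounds use one family of laws. Let $\gamma$ be the standard Gaussian law on $\mathbb R^p$. For a small symmetric matrix $A$, define the law of $(Y,D,Z)$ by
\begin{equation}\label{PA}
P_A(y,d,dz)\propto e^{(y+d)h_A(z)}\gamma(dz),\qquad h_A(z)=\tfrac12(z'Az-\tr A).
\end{equation}
Given $Z$, the variables $Y$ and $D$ are independent, each with mean $\Lambda(h_A(Z))$. So both logistic models are exactly correct and the treatment has no effect. Conditioning in the other direction gives
\begin{equation}\label{reverse}
Z\mid Y,D\ \sim\ N\big(0,\ (I-(Y+D)A)^{-1}\big).
\end{equation}
Let $Q_A$ keep the marginal law of $(Y,D)$ under $P_A$ and draw $Z\sim\gamma$ independently. The association between $Y$ and $D$ is about $\|A\|_F^2/8$. It is entirely causal under $Q_A$ and entirely due to confounding under $P_A$. To tell the two apart, one must detect the sparse change of covariance in \eqref{reverse}. Theorem \ref{comp} takes $A$ of rank one, and Theorem \ref{stat}(a) takes $A$ of rank about $k$.

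\begin{remark}[Scope]
Theorem \ref{comp} needs some hardness assumption, since the maximization in the search learner could be done in polynomial time if $\mathrm P=\mathrm{NP}$. We do not determine the behavior exactly at $a=1/4$ or $a=1/3$. For $a>1/3$ we only place the unrestricted minimax rate between $k^{3/2}/N$ and $\delta^3$. If the two regressions have different sparsities $s^g$ and $s^m$, our testing bounds apply with the smaller one. We do not claim that the product condition is optimal in that case; Liu, Wang and Wang (2023) weaken it.
\end{remark}

\appendix
\section{Proofs}

\subsection*{Notation}
We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\mu,r}$ for the $L^r(\mu)$ norm. The constants $c,C$ may change from line to line and depend only on $\varepsilon,c_1,C_1,K$. In the proofs of the lower bounds they are absolute. We use three known facts.

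\begin{itemize}
\item[(F1)] (Gaussian hypercontractivity.) If $q$ has degree at most two, then $\|q\|_{\gamma,r}\le(r-1)\|q\|_{\gamma,2}$ for $r\ge2$.
\item[(F2)] (Bernstein.) Suppose that $(\E|X|^r)^{1/r}\le Lr$ for all $r\ge2$. For $0<t\le n$, the mean of $n$ independent copies of $X$ is within $CL\sqrt{t/n}$ of $\E X$ with probability at least $1-2e^{-t}$.
\item[(F3)] (Oliveira, 2016, Theorem 1.1.) Suppose that $x\in\mathbb R^d$, $\E xx'=I$, and $\E(y'x)^4\le L^2|y|^4$ for all $y$. With probability at least $1-2e^{-t}$, the second-moment matrix of $n$ independent copies has smallest eigenvalue at least $1-CL\sqrt{(d+t)/n}$.
\end{itemize}

\subsection*{Proof of Theorem \ref{upper}}
We argue along an arbitrary sequence of laws in $\mathcal P$, which gives uniformity. Put $\rho=\delta^3+\delta^{3/2}N^{-1/4}$. For large $N$ we have $N^{-1/2}\le\delta\le1$, and hence $\delta/\sqrt N\le\rho\le2\delta^2$.

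\medskip\noindent\textbf{Step 1:} (Main step.)
Each regression has a binary response $U$ with mean $f=\Lambda(q_0)$, where $q_0\in V_{S_0}$. Its covariate law $\mu$ is that of $Z$, or of $Z$ given $D=d$. For the outcome regressions we condition on the treatment indicators in their half of the training sample. Each learner then receives an i.i.d.\ sample, whose size is of order $N$ with probability tending to one.

The density of $\mu$ with respect to the law of $Z$ lies in $[\varepsilon,1/\varepsilon]$. So Assumption \ref{ass}(ii) holds for $\mu$ with other constants. In particular,
\begin{equation}\label{mom}
\|q\|_{\mu,r}\le Cr\|q\|_{\mu,2}\quad\text{for all $q$ of degree at most two and all $r\ge2$.}
\end{equation}
Step 2 shows that, with probability tending to one,
\begin{equation}\label{claim1}
\|\hat q-q_0\|_{\mu,2}\le C\delta.
\end{equation}
Steps 3 and 4 show that the error of the search learner splits as $\hat f-f=u+v$, where
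\begin{gather}
\|\hat f-f\|_{\mu,4}=O_P(\delta),\qquad \|u\|_{\mu,2}^2=O_P(\rho),\label{claim2}\\
\E\Big(\int vh\,d\mu\Big)^2\le\|h\|_{\mu,2}^2/n\quad\text{for each fixed $h\in L^2(\mu)$.}\label{claim3}
\end{gather}

Fix a fold, and abbreviate $g=g_0(1,\cdot)$ and $m=m_0$. Given the training data, the fold average of $\xi_1(W;\hat\eta)-\xi_1(W;\eta_0)$ has variance $O_P(\delta^2/N)$ and mean
\[
\mathcal B=\int\frac{(\hat m-m)(\hat g-g)}{\hat m}\,dP.
\]
For the Lasso learner, \eqref{claim1} and the Cauchy--Schwarz inequality give $\mathcal B=O_P(\delta^2)$.

For the search learner, replacing the denominator by $m$ changes $\mathcal B$ by at most
$C\|\hat m-m\|_{P,4}^2\|\hat g-g\|_{P,2}=O_P(\delta^3)$. Expand the numerator as
\[
u_mu_g+u_mv_g+v_m(\hat g-g).
\]
The first term contributes $O_P(\rho)$ by \eqref{claim2}. In each of the other terms, the two factors come from disjoint halves of the training sample. Conditioning on one half and applying \eqref{claim3} to the other shows that each contributes $O_P(\delta/\sqrt N)$. Hence $\mathcal B=O_P(\rho)$.

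The same argument applies to $\xi_0$, with $1-m$ in place of $m$. Averaging over folds gives the expansion for the ATE. The ATTE estimate on a fold is the average of $Y-\xi_0(W;\hat\eta)$ divided by the average of $D$. Linearizing this ratio adds only $O_P(1/N)$, so its expansion follows too.

The scores are bounded. Also $\sigma^2\ge c$, because $\operatorname{Var}(Y\mid D,Z)\ge\varepsilon/2$. Lyapunov's theorem now gives the normal limit whenever the remainder is $o_P(N^{-1/2})$, which is so under the stated conditions. The mean squared difference between the estimated and true scores is $o_P(1)$, by Markov's inequality conditional on each training sample and the consistency of $\tilde\theta_0$. Thus $\hat\sigma^2-\sigma^2=o_P(1)$.

\medskip\noindent\textbf{Step 2:} (The Lasso.)
We prove \eqref{claim1} by the usual convexity argument; compare B\"uhlmann and van de Geer (2011, Chapter 6). The intercept is not penalized, so we may write $q-q_0=\Delta'\tilde\phi$ with $\tilde\phi=(1,\phi-\E_\mu\phi)$. Then $c|\Delta|\le\|q-q_0\|_{\mu,2}\le C|\Delta|$.

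Since $q_0$ is bounded, the population logistic loss of $q$ exceeds that of $q_0$ by at least $c\,\E\min\{(q-q_0)^2,|q-q_0|\}$. By \eqref{mom} and the Paley--Zygmund inequality, this is at least $c_0\min\{|\Delta|^2,|\Delta|\}$ for a constant $c_0>0$. The penalty of $q$ exceeds that of $q_0$ by at least $\lambda(|\Delta|_1-2\sqrt s|\Delta|)$.

Put $R=16s\lambda/c_0$. The loss is 1-Lipschitz in $q$, and the coordinates of $\tilde\phi$ are uniformly subexponential. By symmetrization and contraction, the expected supremum over $|\Delta|_1\le R$ of the absolute difference between the empirical and population excess losses is at most $CR\sqrt{\log p/n}=o(\lambda R)$. Also $1/n=o(\lambda R)$.

Let $\mathcal C$ be the convex set of $\Delta$ at which \eqref{lasso} exceeds its value at $q_0$ by at most $1/n$. With probability tending to one, every $\Delta\in\mathcal C$ with $|\Delta|_1\le R$ satisfies
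\[
c_0\min\{|\Delta|^2,|\Delta|\}+\lambda|\Delta|_1\le\lambda R/4+2\lambda\sqrt s\,|\Delta|.
\]
As $\lambda\sqrt s\to0$, this forces $|\Delta|\le1$. Since $2\lambda\sqrt s|\Delta|\le c_0|\Delta|^2/2+\lambda R/8$, we obtain
\[
c_0|\Delta|^2/2+\lambda|\Delta|_1\le3\lambda R/8.
\]
So $\mathcal C$ contains zero and no point with $|\Delta|_1=R$. By convexity, the last display holds on all of $\mathcal C$. This gives $|\Delta|\le C\lambda\sqrt s\le C\delta$ for the Lasso fit.

\medskip\noindent\textbf{Step 3:} (The selected model.)
Condition on $J_0$ and on the event \eqref{claim1}. In this step and the next, $\|\cdot\|$ is the $L^2(\mu)$ norm. Put $e=f-\bar f$, and let $\Pi_S$ be the orthogonal projection onto $H_S$. We show that
\begin{equation}\label{select}
\|e-\Pi_{\hat S}e\|^2=O_P(\rho).
\end{equation}

We have $\|e\|_{\mu,4}\le C\delta$. Since $\Lambda'(q_0)\ge\varepsilon/2$, we also have $|w-\Lambda'(q_0)|\le|\hat q-q_0|$. Taylor's theorem then gives $|e-w(q_0-\hat q)|\le C(q_0-\hat q)^2$. By \eqref{mom},
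\begin{equation}\label{truth}
\|e-\Pi_{S_0}e\|\le C\delta^2.
\end{equation}

The algorithm does not depend on the choice of basis, so take $x_S$ orthonormal in $L^2(\mu)$. Its dimension is at most $s+1$. Because $\varepsilon/2\le w\le1/4$, the bound \eqref{mom} extends to $H_S$. Put $b_S=\E[x_Se]$, so that $|b_S|=\|\Pi_Se\|\le C\delta$. Put $\Omega_S=\hat\Sigma_{S,3}^{-1}$ and $t=2k\log p$. There are at most $e^{t/2}$ sets $S$, and $(s+t)/n\le C\delta^2$.

Apply (F2) on a $1/2$-net of the unit sphere, which needs at most $5^{s+1}$ points, and apply (F3). A union bound gives, with probability tending to one,
\[
|\hat b_{S,2}|\le C\delta\quad\text{and}\quad 0\prec\Omega_S\preceq(1+C\delta)I\qquad\text{for all }S.
\]
Next write
\[
\hat b_{S,1}'\Omega_S\hat b_{S,2}-b_S'\Omega_Sb_S
=(\hat b_{S,1}-b_S)'\Omega_S\hat b_{S,2}+b_S'\Omega_S(\hat b_{S,2}-b_S).
\]
Apply (F2) to the first term given $J_2$ and $J_3$, and to the second term given $J_3$. Each involves a single direction, so no net is needed. Uniformly in $S$, both terms are at most $C\delta\sqrt{t/n}\le C\rho$ in absolute value, with probability tending to one.

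For every $S$ we have $b_S'\Omega_Sb_S\le|b_S|^2+C\delta^3$. The reverse bound is needed only at $S_0$. With $b=b_{S_0}$, completing the square and applying Chebyshev's inequality gives
\[
b'\Omega_{S_0}b\ge2|b|^2-b'\hat\Sigma_{S_0,3}b=|b|^2-O_P(\delta^2/\sqrt n).
\]
The criterion is at least as large at $\hat S$ as at $S_0$. Therefore $\|\Pi_{\hat S}e\|^2\ge\|\Pi_{S_0}e\|^2-O_P(\rho)$. Pythagoras' theorem and \eqref{truth} yield \eqref{select}.

\medskip\noindent\textbf{Step 4:} (The refit.)
Condition on $J_0,\dots,J_3$ and drop the subscript $\hat S$. Since $|U-\bar f|\le1$, the vector $\hat b_5$ has mean $b$ and covariance at most $I/n$. Hence $v=x'(\hat b_5-b)$ satisfies \eqref{claim3}, by Bessel's inequality. This holds for every realization of $J_0,\dots,J_3$. It also follows that $|\hat b_5|=O_P(\delta)$.

For a fixed vector $y$, the fourth-moment bound on $H_{\hat S}$ gives
\[
\E|(\hat\Sigma_4-I)y|^2\le\frac1n\sum_j\E[x_j^2(x'y)^2]\le C\delta^2|y|^2.
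\]
Take $y=\hat b_5$, which is independent of $J_4$, and bound $\hat\Sigma_4^{-1}$ by (F3). This gives $|\hat\Sigma_4^{-1}\hat b_5-\hat b_5|=O_P(\delta^2)$.

The untrimmed output $\tilde f$ satisfies
\[
\tilde f-f=v-(e-\Pi_{\hat S}e)+x'(\hat\Sigma_4^{-1}\hat b_5-\hat b_5),
\]
and $\|\tilde f-f\|_{\mu,4}\le\|e\|_{\mu,4}+C|\hat\Sigma_4^{-1}\hat b_5|=O_P(\delta)$. Trimming moves $\tilde f$ toward $f$, and does so only where $|\tilde f-f|>\varepsilon/2$. Thus $|\hat f-\tilde f|\le2(\tilde f-f)^2/\varepsilon$, which has norm $O_P(\delta^2)$. With $u=\hat f-f-v$, the claim \eqref{claim2} now follows from \eqref{select}. \qed

\subsection*{The two laws}
The law $P_A$ violates overlap on a set of tiny probability. Let $\bar P_A$ be $P_A$ conditioned on the event $G_A=\{|h_A(Z)|\le1\}$.

\begin{lemma}\label{laws}
In the setting of Section 3, let $A$ be symmetric and supported on a $k\times k$ principal block, with $\|A\|_F\le k/\sqrt N$. The following hold for large $N$, uniformly in $A$.

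(a) $Q_A$ is a pure experiment in $\mathcal P$, with effect $(1/8+o(1))\|A\|_F^2$. It depends on $A$ only through the eigenvalues of $A$.

(b) $\bar P_A$ is a null law in $\mathcal P$, and $\gamma(G_A^c)+P_A(G_A^c)\le Ce^{-c\sqrt N/k}$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\lambda_j$ be the eigenvalues of $A$. For $|t|\,\|A\|_F\le1/2$,
\[
L(t):=\log\E_\gamma e^{th_A}=-\frac12\sum_j\{\log(1-t\lambda_j)+t\lambda_j\}\in\big[0,\ t^2\|A\|_F^2/2\big].
\]
For fixed $t$, we have $L(t)=(1+o(1))t^2\|A\|_F^2/4$. The marginal probability of $(y,d)$ is proportional to $e^{L(y+d)}$ and tends to $1/4$. The effect under $Q_A$ is therefore
\[
\Lambda(L(2)-L(1))-\Lambda(L(1))=(1/8+o(1))\|A\|_F^2.
\]
The law $\gamma$ satisfies Assumption \ref{ass}(ii), by (F1) and the bounds $|\beta|^2\le\operatorname{Var}_\gamma(\beta'\phi)\le2|\beta|^2$. This proves (a).

A Chernoff bound with $t=\pm\sqrt N/(2k)$ controls $\gamma(G_A^c)$. Under $P_A$, the density of $Z$ with respect to $\gamma$ is proportional to $(1+e^{h_A})^2$, and it is bounded in $L^2(\gamma)$. The Cauchy--Schwarz inequality then controls $P_A(G_A^c)$.

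Under $\bar P_A$, all three regression functions equal $\Lambda(h_A)\in[1/4,3/4]$. The density of $Z$ with respect to $\gamma$ lies between two positive absolute constants on $G_A$ and vanishes elsewhere. The moment bound in Assumption \ref{ass}(ii) thus follows from (F1). For every $q$ of degree at most two, (F1) also gives
\begin{equation}\label{restrict}
\E_\gamma[q^21_{G_A^c}]\le9\,\gamma(G_A^c)^{1/2}\,\E_\gamma q^2=o(1)\,\E_\gamma q^2.
\end{equation}
Applying this to $q-\E_{\bar P_A}q$ shows that $\operatorname{Var}_{\bar P_A}q\ge c\operatorname{Var}_\gamma q$. \qed

\medskip
By (b), samples of polynomial size from $P_A$ and $\bar P_A$ are at total variation distance $o(1)$.

\subsection*{Proof of Theorem \ref{comp}}
Suppose that a polynomial-time test separates at distance $s/N^{1+\epsilon}$ for all large $N$. Choose a rational $b>0$ with $2b<\epsilon$ and $a+b<1/2$. We will detect a clique of size $\kappa=\lceil M^{1/2-b}\rceil$ in a graph on $M$ vertices. Put
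\[
B=\lceil\log^2M\rceil,\qquad N=\lfloor M/(2B)\rfloor,\qquad n=BN,\qquad \nu=1/(2\log M).
\]
For each integer $j\in[\kappa k/9,\kappa k]$, put $\vartheta_j=\nu^2j/n$. There are at most $M^2$ such $j$, and all of them satisfy
\begin{equation}\label{spike}
\vartheta_j\asymp kM^{-1/2-b}/\log^2M.
\end{equation}

\medskip\noindent\textbf{Step 1:} (Main step.)
Step 2 turns the graph into vectors $X_1,\dots,X_n\in\mathbb R^p$ with two properties.
\begin{itemize}
\item[(R0)] If no clique is planted, they are i.i.d.\ $N(0,I)$.
\item[(R1)] If a clique is planted, their law is within $o(1)$ in total variation of a mixture of the laws $N(0,I+\vartheta_j\omega\omega')^{\otimes n}$. The mixture is over $j$ and over unit vectors $\omega$ with at most $k$ nonzero entries.
\end{itemize}

For each $j$ we build a data set. Let $\tau=\vartheta_j/3$. Draw i.i.d.\ pairs $(Y_i,D_i)$ from their marginal law under $P_A$ for $A=\tau\omega\omega'$. By Lemma \ref{laws}(a), this does not require knowledge of $\omega$. With $t_i=Y_i+D_i$ and fresh standard Gaussian vectors $\zeta_i$, set
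\[
Z_i=\sqrt{r_i}\,X_i+\sqrt{1-r_i}\,\zeta_i,\qquad r_i=\frac{t_i}{3(1-t_i\tau)}.
\]
For large $M$ we have $r_i\in[0,3/4]$. Divide the triples $(Y_i,D_i,Z_i)$ into $B$ samples of size $N$ and run the test on each. Declare that there is a clique if, for some $j$, at most half of the $B$ tests reject.

Suppose that no clique is planted. By (R0), each data set is i.i.d.\ from the corresponding $Q_A$. By Lemma \ref{laws}(a), \eqref{spike} and $2b<\epsilon$, its effect is at least $\tau^2/9\ge s/N^{1+\epsilon}$ for large $M$. Each test rejects with probability at least $2/3$. By Hoeffding's inequality, a clique is declared with probability at most $M^2e^{-B/18}\to0$.

Suppose instead that the $X_i$ are i.i.d.\ $N(0,I+\vartheta_j\omega\omega')$, and consider the data set built for this $j$. Given $(Y_i,D_i)$, the vector $Z_i$ is centered Gaussian with covariance
\[
I+\frac{t_i\tau}{1-t_i\tau}\,\omega\omega'=(I-t_i\tau\omega\omega')^{-1}.
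\]
By \eqref{reverse}, the data are exactly i.i.d.\ from $P_A$. By Lemma \ref{laws}(b), they are within $o(1)$ of a sample from a null law. A clique is therefore declared with probability at least $1-e^{-B/18}-o(1)$, uniformly in $j$ and $\omega$. Together with (R1), this contradicts Assumption \ref{pc}.

\medskip\noindent\textbf{Step 2:} (From the graph to Gaussian vectors.)
This step combines the rectangular submatrix of Berthet and Rigollet (2013), the Gaussianization of Ma and Wu (2015), and the random rotation of Brennan, Bresler and Huleihel (2018). We include the details to obtain the precise form of (R0) and (R1).

Put $p_0=\lfloor kM/(2\kappa)\rfloor$. Since $a+b<1/2$, we have $p_0\le N$ for large $M$. Take the $n\times p_0$ adjacency matrix between two fixed disjoint sets of vertices. Without a clique, its entries are independent fair bits. Given the position of a planted clique, the same is true outside a block $T\times S$ of ones. The sizes $|T|$ and $|S|$ are hypergeometric, with means asymptotic to $\kappa/2$ and $k/2$. By Chebyshev's inequality, with probability tending to one,
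\begin{equation}\label{sizes}
\kappa/3\le|T|\le\kappa,\qquad k/3\le|S|\le k.
\end{equation}

Let $\varphi$ be the standard normal density, and let $f_1$ be the density of $N(\nu,1)$ conditioned on $[-\log M,\log M]$. Then $f_1\le(e^{1/2}+o(1))\varphi\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. Replace each entry $x\in\{0,1\}$ by an independent draw from $f_x$. This can be done by rejection sampling from $\varphi$, with acceptance probability $1/2$. A fair bit becomes exactly $N(0,1)$. A planted entry becomes $N(\nu,1)$, up to $e^{-c\log^2M}$ in total variation.

Append $p-p_0$ standard Gaussian columns. Multiply on the left by an independent, uniformly distributed $n\times n$ orthogonal matrix. Let $X_1,\dots,X_n$ be the rows of the result. Property (R0) is immediate.

In the planted case, condition on $T$ and $S$ satisfying \eqref{sizes}. Put $j=|T||S|$ and $\omega=1_S/\sqrt{|S|}$. Up to $M^2e^{-c\log^2M}$ in total variation, the resulting matrix is distributed as
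\[
\sqrt{n\vartheta_j}\;u\omega'+\Xi,
\]
where $u$ is uniform on the unit sphere of $\mathbb R^n$ and $\Xi$ is an independent standard Gaussian matrix. Replace $\sqrt n$ by an independent $\chi\ge0$ with $\chi^2\sim\chi^2_n$. Then $\chi u$ is standard Gaussian, so the rows become i.i.d.\ $N(0,I+\vartheta_j\omega\omega')$.

Given $u$ and $\chi$, this replacement shifts a standard Gaussian law by a vector of length $\sqrt{\vartheta_j}\,|\chi-\sqrt n|$. Its cost in total variation is thus at most
\[
\sqrt{\vartheta_j}\,\E|\chi-\sqrt n|\le\sqrt{\vartheta_j/n}\;\E|\chi^2-n|\le\sqrt{2\vartheta_j}\to0.
\]
This proves (R1).

\medskip\noindent\textbf{Step 3:} (Running time.)
The procedure makes at most $BM^2$ calls to the test. It otherwise uses polynomially many uniform and normal draws, evaluations of elementary functions and of the normal distribution function, and one Gram--Schmidt orthogonalization of a Gaussian matrix. Outside an event of probability $o(1)$, all $Z_i$ can be computed to within $2^{-\ell}$ in time polynomial in $M$ and $\ell$. Each coordinate of $Z_i$ has a bounded density, because $r_i\le3/4$. So for a large enough polynomial $\ell$, all digits read by the test are correct with probability $1-o(1)$. \qed

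\subsection*{Proof of Theorem \ref{stat}}
\mbox{}

\noindent\textbf{Step 1:} (Main step for part (a).)
Put $l=\lfloor k/2\rfloor$ and $\tau^2=\sqrt k/N$. Form $2l$ disjoint groups of $\lfloor p/(2l)\rfloor$ covariates, and pick one covariate uniformly from each group. Call the picks $i_1,\dots,i_l,j_1,\dots,j_l$, and let $S$ be the set they form. Let $O$ be an independent uniform $l\times l$ orthogonal matrix. Define
\[
A_{i_\alpha j_\beta}=A_{j_\beta i_\alpha}=\tau O_{\alpha\beta},
\]
with all other entries zero. Then $A$ has zero diagonal, and $A^2=\tau^2I_S$, where $I_S$ is the coordinate projection onto $S$. The nonzero eigenvalues of $A$ are $\pm\tau$, each with multiplicity $l$.

By Lemma \ref{laws}(a), $Q=Q_A$ is the same pure experiment for every draw. Its effect is $(1/8+o(1))k^{3/2}/N$. Step 2 shows that the mixture $\E_AP_A^{\otimes N}$ is within $o(1)$ of $Q^{\otimes N}$ in total variation. By Lemma \ref{laws}(b), so is a mixture of null laws. This proves (a).

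\medskip\noindent\textbf{Step 2:} (The second moment.)
The pairs $(Y_i,D_i)$ have the same law under $Q$ and under every $P_A$, so we condition on them. With $t=Y_i+D_i$, the covariance of $Z_i$ under $P_A$ is $I+\Theta$, where
\[
\Theta=\frac{tA+t^2\tau^2I_S}{1-t^2\tau^2}.
\]
Mark an independent copy of $(S,O,A,\Theta)$ by tildes, and put $R=|S\cap\tilde S|$. A Gaussian integral shows that the product of the two likelihood ratios for $Z_i$ has $\gamma$-mean $\det(I-\Theta\tilde\Theta)^{-1/2}$.

The matrix $\Theta\tilde\Theta$ has rank at most $R$ and operator norm at most $C\tau^2$. Also $\tr(AI_{\tilde S})=\tr(I_S\tilde A)=0$. Expanding the logarithm gives
\[
-\tfrac12\log\det(I-\Theta\tilde\Theta)\le\frac{t^2\,\tr(A\tilde A)}{2(1-t^2\tau^2)^2}+CR\tau^4.
\]
Summing over $i$, the conditional chi-square divergence of the mixture satisfies
\begin{equation}\label{chi}
1+\chi^2\le\E\exp\{c_N\tr(A\tilde A)+CNR\tau^4\},
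\end{equation}
where $c_N\in[0,CN]$ depends only on the pairs $(Y_i,D_i)$.

We have $\tr(A\tilde A)=2\tau^2\tr(O'F)$. Here $F$ is $\tilde O$ with a row or column set to zero whenever the two corresponding picks differ. Thus $\|F\|_F^2\le R$.

To average over $O$, realize it as the orthogonal factor in the polar decomposition $G=O(G'G)^{1/2}$ of a standard Gaussian $l\times l$ matrix. The two factors are independent, and $\E[G\mid O]=\alpha_lO$ with $\alpha_l=l^{-1}\E\tr[(G'G)^{1/2}]$. H\"older's inequality, with $\E\tr(G'G)=l^2$ and $\E\tr[(G'G)^2]\le3l^3$, gives $\alpha_l^2\ge l/3$. By Jensen's inequality, for any real $x$ and fixed $F$,
\[
\E e^{x\tr(O'F)}\le\E e^{x\tr(G'F)/\alpha_l}\le e^{3x^2\|F\|_F^2/(2l)}.
\]
Since $N^2\tau^4=k$, the right side of \eqref{chi} is at most $\E e^{CR}$. The variable $R$ is binomial with mean at most $Ck^2/p\to0$, so $\E e^{CR}\to1$. Thus $\chi^2\to0$, uniformly in the conditioning variables.

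\medskip\noindent\textbf{Step 3:} (Part (b).)
Fix $k$ covariates and a small $\alpha\in(0,1)$. Consider the symmetric matrices on this block with zero diagonal and off-diagonal entries $\pm\alpha/\sqrt N$. The Varshamov--Gilbert bound provides $e^{ck^2}$ of them at mutual Frobenius distance at least $c\alpha k/\sqrt N$.

On $G_A\cap G_{\tilde A}$ we have $|\Lambda(h_A)-\Lambda(h_{\tilde A})|\ge c|h_A-h_{\tilde A}|$. By \eqref{restrict}, the corresponding propensity scores are $c\alpha k/\sqrt N$ apart in $L^2(\gamma)$.

Let $P_0$ be the law \eqref{PA} with $A=0$. Since $L\ge0$, we have $dP_A/dP_0\le e^{(y+d)h_A}$. Therefore
\[
\mathrm{KL}(P_A^{\otimes N}\,\|\,P_0^{\otimes N})\le N\max_{t\in\{0,2,4\}}L(t)\le8\alpha^2k^2.
\]
For small $\alpha$, Fano's inequality shows that any estimator has $L^2(\gamma)$ error at least $c\alpha k/\sqrt N$ with probability at least $2/3$ under some $P_A$.

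We may assume that the estimator takes values in $[0,1]$. Then
$\|\hat m-m_0\|_{\gamma,2}^2\le C\|\hat m-m_0\|_{\bar P_A,2}^2+\gamma(G_A^c)$,
and Lemma \ref{laws}(b) transfers the bound to $\bar P_A\in\mathcal P$. The same bound holds for $g_0(d,\cdot)$, which equals $m_0$ under these laws. \qed

\end{document}
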